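# Unconditional convergence and optimal parameters of accelerated PMHSS iteration methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The accelerated PMHSS (APMHSS) iteration for $(W+\mathrm iT)x=f$, with $W$ symmetric positive definite and $T$ symmetric positive semidefinite, uses two shifts $\alpha,\beta$ and a symmetric positive definite matrix $P$. For equal shifts it converges for every $P$. We ask when this remains true for unequal shifts, and what is then gained. For each pair $W,T$ we determine, up to boundary curves, the set filled by the eigenvalues of the iteration matrix as $P$ varies. Convergence for every $P$ turns out to be equivalent to two explicit conditions on $\alpha/\beta$ and the extreme eigenvalues of $W^{-1}T$. One of them cannot be seen on simultaneously diagonalizable problems. For the class $aP\preceq T\preceq W\preceq bP$ with $\kappa=b/a\ge121$, we find the unique shifts that minimize the worst-case spectral radius. The minimum is $1-\sqrt2\,\kappa^{-1/4}+O(\kappa^{-1/2})$, against $1-2\kappa^{-1/2}+O(\kappa^{-1})$ for equal shifts. No commutativity is assumed.

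**Keywords** Complex symmetric linear system · APMHSS iteration · Unconditional convergence · Optimal parameters · Loewner order

**Mathematics Subject Classification (2020)** 65F10 · 65F08 · 15A42

## 1 Introduction

This paper concerns the linear system

$$Ax=f,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$, $W$ is symmetric positive definite (SPD) and $T$ is symmetric positive semidefinite. Such systems come from implicit time stepping and from frequency-domain models of damped structures; see [1, 2].

Starting from the Hermitian and skew-Hermitian splitting (HSS) iteration [4], Bai, Benzi and Chen introduced the modified HSS (MHSS) iteration [2] and its preconditioned form PMHSS [3]. These methods solve only real SPD systems. PMHSS converges for every shift $\alpha>0$ and every SPD preconditioning matrix $P$.

Zheng and Ma [13] used different shifts $\alpha,\beta$ in the two half-steps and called the resulting method APMHSS. Closely related schemes appear in [6, 9], a lopsided variant in [10], and a version for Sylvester equations in [7]. As far as we know, the convergence results for these schemes with general $P$ rest on bounding the two half-steps separately. For the APMHSS iteration matrix $H$ this gives

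$$\rho(H)\le\max_{w\in\mathrm{sp}(P^{-1}W)}\frac{\sqrt{\beta^2+w^2}}{\alpha+w}\cdot\max_{t\in\mathrm{sp}(P^{-1}T)}\frac{\sqrt{\alpha^2+t^2}}{\beta+t}.\tag{1.2}$$

In [13] it is assumed that $P$ commutes with $W$ and $T$, the difference $|\alpha^2-\beta^2|$ is restricted in terms of $P$, and the optimal shifts are left open. Sharp results for Douglas–Rachford splitting with two step sizes have recently been obtained in [5], again under separate hypotheses on the two operators.

We ask a different question: *for which $W$ and $T$ can the shifts be separated without losing convergence for every $P$, and what does the separation gain?* The answer depends on the position of $T$ relative to $W$, which (1.2) ignores. Let $p^2$ and $q^2$, with $0\le p\le q$, be the smallest and largest eigenvalues of $W^{-1}T$. For $\alpha\ne\beta$ we prove that APMHSS converges for every SPD matrix $P$ if and only if

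$$(\beta-\alpha)(\mu-1)<2\sqrt{\alpha\beta\mu}\qquad\text{for }\mu=p^2\text{ and }\mu=q^2,\tag{1.3}$$

and

$$|\beta-\alpha|\,(q-p)\le\sqrt2\,(\beta+\alpha pq).\tag{1.4}$$

In particular, all $\alpha<\beta$ are admissible when $T\preceq W$. On the class $aP\preceq T\preceq W\preceq bP$, with $\kappa=b/a\ge121$, we then minimize the worst-case spectral radius exactly. The asymptotic number of steps per digit falls from order $\kappa^{1/2}$ for PMHSS to order $\kappa^{1/4}$.

A fourth root from two parameters is familiar in commuting problems, notably for alternating-direction iterations [12] and in the Fourier analysis of two-sided Robin conditions [8]. Here the ordering of $W$ and $T$ takes the place of commutativity. Our proofs reduce an eigenvalue equation to a few inner products and, conversely, rebuild matrices from those products. This general strategy is also used in performance estimation [11].

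Section 2 recalls the method and rewrites its iteration matrix. Section 3 contains the results and their proofs, Section 4 gives two examples, and Section 5 concludes.

We write $\mathrm{sp}(B)$, $\rho(B)$ and $B^*$ for the spectrum, spectral radius and conjugate transpose of $B$, and $\|\cdot\|$ for the Euclidean norm. The relation $B\preceq C$ means that $C-B$ is positive semidefinite. A scalar added to a matrix stands for that multiple of $I$.

## 2 The APMHSS method

**Method 2.1** (The APMHSS iteration [13]) Choose an SPD matrix $P\in\mathbb R^{n\times n}$, shifts $\alpha,\beta>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,\dots$, solve

$$\begin{cases}(\alpha P+W)x^{(k+\frac12)}=(\alpha P-\mathrm iT)x^{(k)}+f,\\(\beta P+T)x^{(k+1)}=(\beta P+\mathrm iW)x^{(k+\frac12)}-\mathrm if.\end{cases}$$

We do not require $PW=WP$ or $PT=TP$. The method converges for all $x^{(0)}$ exactly when $\rho(H)<1$, where

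$$H=(\beta P+T)^{-1}(\beta P+\mathrm iW)(\alpha P+W)^{-1}(\alpha P-\mathrm iT).$$

A common congruence of $(P,W,T)$ changes $H$ by a similarity, so for a single triple we may take $P=I$. Put

$$\tau=\frac\alpha\beta,\qquad d=\tau+\frac1\tau,\qquad\omega=\Big(1-\frac{\mathrm i}\tau\Big)(1+\mathrm i\tau),\qquad g(w)=\tau-\frac{d\alpha}{\alpha+w}.$$

Then $|\omega|=d$, and $g$ increases from $-1/\tau$ to $\tau$ on $(0,\infty)$. Define the Hermitian matrices

$$X=g(W),\qquad Y=-\frac1\tau+d\beta(\beta+T)^{-1}.\tag{2.1}$$

If $T$ is nonsingular, then $Y=g(\alpha\beta T^{-1})$. Direct calculation gives

$$I+\mathrm iX=(1+\mathrm i\tau)(W-\mathrm i\beta)(\alpha+W)^{-1},\qquad I+\mathrm iY=\Big(1-\frac{\mathrm i}\tau\Big)(T+\mathrm i\alpha)(\beta+T)^{-1}.\tag{2.2}$$

Hence

$$\omega H\ \text{ is similar to }\ (I+\mathrm iX)(I+\mathrm iY).\tag{2.3}$$

For a scalar triple $(P,W,T)=(1,w,t)$, the spectral radius is

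$$r(w,t)=\frac{\sqrt{\beta^2+w^2}\,\sqrt{\alpha^2+t^2}}{(\alpha+w)(\beta+t)}.$$

On the ray $t=\mu w$ this becomes

$$r(w,\mu w)=\frac{\sqrt{K^2+(\beta\mu-\alpha)^2}}{K+\beta+\alpha\mu},\qquad K=\frac{\alpha\beta}w+\mu w\ge2\sqrt{\alpha\beta\mu}.\tag{2.4}$$

At $K=2\sqrt{\alpha\beta\mu}$ the quotient equals

$$r_0(\mu)=\frac{\mu+\tau}{(1+\sqrt{\mu\tau})^2}.$$

For $\mu>0$ this value occurs at $w=\sqrt{\alpha\beta/\mu}$, where $X=Y$. For $\mu=0$ it is the limit as $w\to\infty$. Squaring (2.4) shows that if the quotient is below one for some $K$, it is below one for all larger $K$. Thus $r_0(\mu)<1$ implies $r(w,\mu w)<1$ for all $w>0$.

The inequality $r_0(\mu)<1$ is the one in (1.3). For $\tau\neq1$, let $y$ be the unique positive solution of $r_0(y^2)=1$, that is, of $(1-\tau)(y^2-1)=2\sqrt\tau\,y$. Then

$$r_0(\mu)<1\iff\begin{cases}\sqrt\mu<y,&\tau<1,\\ \sqrt\mu>y,&\tau>1.\end{cases}\tag{2.5}$$

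## 3 Analysis of the APMHSS method

### 3.1 Two lemmas

Given real numbers $s_1<s_2$, put $e_j=1+\mathrm is_j$. For $z\in\mathbb C$ define

$$N=e_1e_2-z^2,\qquad R=\mathrm{Re}(\bar zN),\qquad R_j=\mathrm{Re}(\bar e_jN),\quad j=1,2.\tag{3.1}$$

**Lemma 3.1** *Let $X,Y$ be any Hermitian matrices, and let $(I+\mathrm iX)(I+\mathrm iY)v=z^2v$ with $v\ne0$ and $\mathrm{Re}\,z\ge0$. Put $u=(I+\mathrm iY)v$ and $\nu=v^*u$. Then $\nu\neq0$, $\mathrm{Re}\,z\ge1$, and*

$$\begin{aligned}E_X&:=u^*(X-s_1)(s_2-X)u=\mathrm{Re}(\nu\bar z^2N),\\E_Y&:=v^*(Y-s_1)(s_2-Y)v=\mathrm{Re}(\bar\nu N),\\&\phantom{:=}\ v^*(Y-s_j)(X-s_j)u=\nu R_j,\qquad j=1,2.\end{aligned}\tag{3.2}$$

*If $E_X>0$ and $E_Y\ge0$, then $R>0$ and $\sqrt{E_XE_Y}\le|\nu|R$.*

*Proof* We have

$$\nu=\|v\|^2+\mathrm iv^*Yv,\qquad z^2\bar\nu=u^*(I+\mathrm iX)u=\|u\|^2+\mathrm iu^*Xu.$$

In particular $c=\nu\bar z$ is nonzero, $|z|^2\|v\|^2=\mathrm{Re}(cz)$ and $\|u\|^2=\mathrm{Re}(c\bar z)$. Adding these two equalities gives $\mathrm{Re}\,c>0$. By the Cauchy–Schwarz inequality,

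$$|c|^2\le\mathrm{Re}(cz)\,\mathrm{Re}(c\bar z)\le(\mathrm{Re}\,c)^2(\mathrm{Re}\,z)^2,$$

so $\mathrm{Re}\,z\ge1$.

Since $\|u\|^2=\|v\|^2+\|Yv\|^2$,

$$E_Y=(1-s_1s_2)\|v\|^2+(s_1+s_2)v^*Yv-\|u\|^2=\mathrm{Re}(\bar\nu e_1e_2)-\mathrm{Re}(\bar\nu z^2).$$

In the same way, $E_X=\mathrm{Re}(\nu\bar z^2e_1e_2)-|z|^4\,\mathrm{Re}\,\nu$. This proves the first two identities. The left side of the third equals

$$(u-e_jv)^*(z^2v-e_ju)=z^2\bar\nu-e_j\mathrm{Re}(z^2\bar\nu)-\bar e_jz^2\,\mathrm{Re}\,\nu+|e_j|^2\nu.$$

The terms in $\bar\nu$ cancel because $\mathrm{Re}\,e_j=1$. The coefficient of $\nu$ is $|e_j|^2-\mathrm{Re}(\bar e_jz^2)=R_j$.

Finally, (3.2) gives $E_X+|z|^2E_Y=2R\,\mathrm{Re}\,c$. The last assertion follows from $0<\mathrm{Re}\,c\le|\nu||z|$ and the arithmetic-geometric mean inequality. □

**Lemma 3.2** *(a) For all $z$, $\ R^2-R_1R_2=|N|^2\big((\mathrm{Re}\,z)^2-1\big)$.*

*(b) Suppose $s_1+s_2\ne0$. Let $z_0=\sqrt{e_1e_2}$ with $\mathrm{Re}\,z_0>0$, and let*

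$$\Gamma=\{z:\ |z|=|z_0|,\ \mathrm{Re}\,z\ge1,\ R>0\}.$$

*Then $\mathrm{Re}\,z_0>1$, and $\Gamma$ is an arc from $z_0$ (excluded) to a point $z_1=1+\mathrm is_*$ (included), where $s_*\in(s_1,s_2)$ has the sign of $s_1+s_2$. On $\Gamma$ we have $R_j/R=\psi_j(z)$, where the functions $\psi_j:\mathbb C\to\mathbb R$ are real-linear and*

$$\psi_1(z_0)=\frac{|e_1|\,s_2}{|e_2|\,\mathrm{Im}\,z_0},\qquad\psi_2(z_0)=\frac{|e_2|\,s_1}{|e_1|\,\mathrm{Im}\,z_0},\qquad\psi_2(z_1)=\frac1{\psi_1(z_1)}=\frac{s_2-s_*}{s_*-s_1}.$$

*(c) In the setting of (b), if $\psi$ is real-linear, $C\ge0$, $\psi(z_0)\ge C$ and $\psi(z_1)>C$, then $\psi>C$ on $\Gamma$.*

*Proof* (a) Apply $2\,\mathrm{Re}\,\zeta\,\mathrm{Re}\,\zeta'=\mathrm{Re}(\zeta\zeta')+\mathrm{Re}(\bar\zeta\zeta')$ to $R^2$ and to $R_1R_2$. This gives

$$2(R^2-R_1R_2)=|N|^2\big(-\mathrm{Re}\,N+|z|^2-1-s_1s_2\big)=|N|^2\big(\mathrm{Re}(z^2)+|z|^2-2\big).$$

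(b) We have $2(\mathrm{Re}\,z_0)^2=|e_1||e_2|+1-s_1s_2>2$, and $\mathrm{Im}\,z_0$ has the sign of $s_1+s_2$. For $z=z_0\mathrm e^{\mathrm i\theta}$ we have $N=-2\mathrm i\,z_0z\sin\theta$, so

$$R=2|z_0|^2\,\mathrm{Im}\,z_0\,\sin\theta,\qquad R_j=2\,\mathrm{Im}(\bar e_jz_0z)\sin\theta.$$

Thus $\Gamma$ runs from $z_0$, away from the real axis, to the line $\mathrm{Re}\,z=1$. We may take

$$\psi_j(z)=\frac{\mathrm{Im}(\bar e_jz_0z)}{|z_0|^2\,\mathrm{Im}\,z_0},$$

which has the stated values at $z_0$. For $z=1+\mathrm is$, (3.1) gives $R_j=(s-s_j)^2$ and $R=(s-s_1)(s_2-s)$. The assertions about $z_1$ follow.

(c) A point of $\Gamma$ has the form $\theta_0z_0+\theta_1z_1$ with $\theta_0\ge0$ and $\theta_1>0$. The triangle inequality gives $\theta_0+\theta_1\ge1$. □

### 3.2 Convergence for every preconditioning matrix

In this subsection $s_1=-1/\tau$ and $s_2=\tau$, so that $e_1e_2=\omega$. Define

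$$D=\tau^{-1/2}R_2-pq\,\tau^{1/2}R_1,\qquad\Omega=\{z:\ \mathrm{Re}\,z\ge1,\ R>0,\ |D|\le(q-p)R\}.$$

Let $\Omega^\circ$ be the open set on which all three inequalities are strict. The difference $\Omega\setminus\Omega^\circ$ lies on a line and two curves of degree at most three.

**Theorem 3.1** *Fix $W,T$ as in (1.1) and $\alpha,\beta>0$.*

*(a) For every SPD matrix $P$, each eigenvalue of $H$ equals $z^2/\omega$ for some $z\in\Omega$.*

*(b) For every $z\in\Omega^\circ$ there is a real SPD matrix $P$ such that $z^2/\omega\in\mathrm{sp}(H)$.*

*Proof* (a) Take $P=I$ and apply Lemma 3.1 to (2.3). Put $\hat u=d(\alpha+W)^{-1}u$ and $\hat v=d(\beta+T)^{-1}v$. By (2.1),

$$(s_2-X)u=\alpha\hat u,\quad(X-s_1)u=W\hat u,\quad(Y-s_1)v=\beta\hat v,\quad(s_2-Y)v=T\hat v.$$

Therefore

$$E_X=\alpha\,\hat u^*W\hat u>0,\qquad E_Y=\beta\,\hat v^*T\hat v\ge0,\qquad\nu D=\sqrt{\alpha\beta}\;\hat v^*(T-pqW)\hat u.$$

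For $\mu\in[p^2,q^2]$ we have

$$(\mu-pq)^2-(q-p)^2\mu=(\mu-p^2)(\mu-q^2)\le0.$$

Diagonalize $W$ and $T$ by a common congruence and apply the Cauchy–Schwarz inequality. This yields

$$|\nu D|\le(q-p)\sqrt{E_XE_Y}\le(q-p)|\nu|R.$$

The other two conditions in the definition of $\Omega$ come from Lemma 3.1.

(b) Since $z\in\Omega^\circ$, we have $p<q$. After a real congruence, and with $P$ block diagonal, it suffices to treat $n=2$, $W=I$, $T=\mathrm{diag}(p^2,q^2)$.

As $\mathrm{Re}\,z>1$, there are $u,v\in\mathbb C^2$ with

$$\|v\|^2=\mathrm{Re}\,z,\qquad v^*u=z,\qquad\|u\|^2=|z|^2\,\mathrm{Re}\,z.$$

The numbers $\mathrm iv^*(v-u)$ and $\mathrm iu^*(u-z^2v)$ are real. Hence there are Hermitian matrices $X_0,Y_0$ with $Y_0v=\mathrm i(v-u)$ and $X_0u=\mathrm i(u-z^2v)$. Lemma 3.1 applies to them with $\nu=z$. Set

$$\hat u=\alpha^{-1}(s_2-X_0)u,\quad u'=(X_0-s_1)u,\quad\hat v=\beta^{-1}(Y_0-s_1)v,\quad v'=(s_2-Y_0)v.$$

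By (3.2),

$$[\hat u,\hat v]^*[u',v']=G:=\begin{pmatrix}|z|^2R/\alpha&\bar zR_2/\alpha\\zR_1/\beta&R/\beta\end{pmatrix}.\tag{3.3}$$

Lemma 3.2(a) gives $R^2>R_1R_2$, so $G$ is nonsingular.

We next find $\tilde u,\tilde v$ with $[\tilde u,\tilde v]^*[\tilde u,T\tilde v]=G$. Define real numbers $c_1,c_2$ by

$$c_1+c_2=R_1/\beta,\qquad p^2c_1+q^2c_2=R_2/\alpha.$$

We claim that

$$(p|c_1|+q|c_2|)^2<\frac{R^2}{\alpha\beta}.\tag{3.4}$$

If $c_1c_2\ge0$, the left side is at most $R_1R_2/(\alpha\beta)$ by the Cauchy–Schwarz inequality. If $c_1c_2<0$, use $(q-p)(qc_2-pc_1)=D/\sqrt{\alpha\beta}$ and $|D|<(q-p)R$.

For $t>0$ take

$$\tilde v=\binom1t,\ \ \tilde u=z\binom{c_1}{c_2/t}\quad\text{if }c_1\ne0,\qquad\qquad\tilde v=\binom01,\ \ \tilde u=z\binom t{c_2}\quad\text{if }c_1=0.$$

These vectors give the off-diagonal entries of $G$. The product $|z|^{-2}\|\tilde u\|^2\,\tilde v^*T\tilde v$ is continuous and unbounded in $t$, and its infimum is the left side of (3.4). So it equals $R^2/(\alpha\beta)$ for some $t$. Multiplying $\tilde u$ and dividing $\tilde v$ by a suitable positive number then gives both diagonal entries.

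Both $\hat u,\hat v$ and $\tilde u,\tilde v$ are bases, because $G$ is nonsingular. Let $S$ map the first basis to the second, and put $\tilde W=S^*S$, $\tilde T=S^*TS$. Comparison with (3.3) gives $\tilde W\hat u=u'$ and $\tilde T\hat v=v'$. Thus

$$(\alpha+\tilde W)\hat u=du,\qquad(\beta+\tilde T)\hat v=dv.$$

The matrices (2.1) formed from $\tilde W,\tilde T$ therefore satisfy $Xu=X_0u$ and $Yv=Y_0v$. By (2.3), $z^2/\omega$ is an eigenvalue for the triple $(I,\tilde W,\tilde T)$, and hence for the congruent triple $((SS^*)^{-1},I,T)$. A diagonal unitary congruence makes the $2\times2$ matrix $(SS^*)^{-1}$ real and leaves $I$ and $T$ unchanged. □

**Theorem 3.2** *Fix $W,T$ as in (1.1) and positive shifts $\alpha\ne\beta$. The APMHSS iteration converges for every SPD matrix $P$ if and only if (1.3) and (1.4) hold. Condition (1.3) alone is necessary and sufficient for convergence for all SPD matrices $P$ such that $P,W,T$ are diagonalized by a common congruence.*

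*Proof* For a diagonal triple, $\rho(H)=\max_jr(w_j,\mu_jw_j)$. Here the $\mu_j$ are the eigenvalues of $W^{-1}T$, and the $w_j>0$ can be chosen freely through $P$. The second assertion therefore follows from (2.4) and (2.5). In the case $\mu=0$, note that (1.3) fails only if $r_0(0)=\tau>1$.

For the first assertion we use Lemma 3.2. Here

$$z_0=\frac{1+\tau+\mathrm i(\tau-1)}{\sqrt{2\tau}},\qquad|z_0|^2=|\omega|,\qquad\frac{|e_2|}{|e_1|}=\tau.$$

Write $s_*=g(w)$. The scalar pair $(w,\alpha\beta/w)$ has $X=Y=s_*$, so $r_0(\alpha\beta/w^2)=|z_1|^2/d=1$. Thus $w=\sqrt{\alpha\beta}/y$ and $\psi_2(z_1)=\alpha/w=y\sqrt\tau$. On $\Gamma$ we have $D/R=\psi(z)$, where $\psi=\tau^{-1/2}\psi_2-pq\,\tau^{1/2}\psi_1$, and

$$\psi(z_0)=\frac{\sqrt2\,(1+\tau pq)}{1-\tau},\qquad\psi(z_1)=y-\frac{pq}y.$$

Condition (1.4) says exactly that $|\psi(z_0)|\ge q-p$.

If (1.4) fails, the points of $\Gamma$ close to $z_0$ belong to the open set $\Omega^\circ$. Then $\Omega^\circ$ contains a point with $|z|^2>|\omega|$, and Theorem 3.1(b) gives a matrix $P$ with $\rho(H)>1$.

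Now suppose that (1.3) and (1.4) hold. If $\tau<1$, then $y>q$, so $\psi(z_1)>q-p$ and $\psi(z_0)\ge q-p$. If $\tau>1$, then $y<p$, and the same two inequalities hold for $-\psi$. By Lemma 3.2(c), $\Gamma$ does not meet $\Omega$. By Theorem 3.1(a), no $P$ produces an eigenvalue of modulus one.

The set of SPD matrices is connected, and $\rho(H)$ is continuous in $P$. By the second assertion, $\rho(H)<1$ for $P=W$. Hence $\rho(H)<1$ for all $P$. □

**Corollary 3.1** *If $T\preceq W$, the APMHSS iteration converges for every SPD matrix $P$ and all $0<\alpha\le\beta$. If $W\preceq T$, it converges for every SPD matrix $P$ and all $0<\beta\le\alpha$.*

*Proof* The case $\alpha=\beta$ follows from (1.2). Otherwise $q\le1$ in the first case and $p\ge1$ in the second, and (1.3), (1.4) are immediate. □

For singular $T$ and $\alpha<\beta$, the two conditions read $q<y$ and $q\le\sqrt2/(1-\tau)$. The second is the more restrictive one exactly when $\tau>2-\sqrt3$. Simultaneously diagonalizable model problems can therefore overestimate the convergence region.

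### 3.3 Convergence factor and optimal parameters

Fix $0<a<b$ and put $\kappa=b/a$. For $\mu\ge1$, let $\rho_\mu(\alpha,\beta)$ be the supremum of $\rho(H)$ over all SPD triples, of any order, with

$$aP\preceq\mu^{-1}T\preceq W\preceq bP.\tag{3.5}$$

**Theorem 3.3** *Suppose that*

$$\alpha\beta=\mu ab,\qquad\alpha<\beta\le b/2,\qquad1\le\mu\le\max\{1,\ 2-3\beta/b\},\qquad r_0(\mu)<1.$$

*Then $\rho_\mu(\alpha,\beta)=\max\{r_0(\mu),\ r(b,\mu b)\}$.*

*Proof* The scalar pairs $(w,\mu w)$ with $w=\sqrt{ab}$ and $w=b$ attain the two values. For the reverse inequality take a triple (3.5) with $P=I$. Since $q^2\le\mu<2$, conditions (1.3) and (1.4) hold, so $\rho(H)<1$.

Suppose that an eigenvalue $\lambda=z^2/\omega$, with $\mathrm{Re}\,z\ge0$, exceeds both values in modulus. Since $r(w,\mu w)\to1$ as $w\to\infty$, there is $w_2>b$ with $r(w_2,\mu w_2)=|\lambda|$. Put $w_1=ab/w_2<a$. We apply Section 3.1 with the new choice $s_j=g(w_j)$.

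The scalar pair $(w_2,\mu w_2)$ has $X=s_2$ and $Y=s_1$, so $|z|^2=|e_1e_2|$ by (2.3). The matrices $X=g(W)$ and $Y=g(\mu ab\,T^{-1})$ have spectra in $(s_1,s_2)$. Lemma 3.1 therefore gives $\mathrm{Re}\,z\ge1$ and $R>0$.

Let $t_j=w_j/\beta=\tan\phi_j$ and $\tau=\tan\gamma$, with angles in $(0,\pi/2)$, and put $\phi=(\phi_1+\phi_2)/2$. We have $t_1t_2=\tau/\mu<1$ and $t_2>2$. Hence $t_1<1/2$, $\phi<\pi/4$ and $\gamma<\pi/4$. By (2.2),

$$\arg e_j=\gamma+\phi_j-\frac\pi2,\qquad|e_j|=\frac{\beta\sqrt{1+\tau^2}}{(\alpha+w_j)\cos\phi_j}.\tag{3.6}$$

So $\arg z_0=\gamma+\phi-\pi/2<0$. Lemma 3.2(b) applies, with $z\in\Gamma$ and $s_*<0$.

*Step 1: the ordering.* Put

$$F(w)=\frac{g(w)-s_1}{s_2-g(w)}=\frac{\alpha+w_2}{\alpha+w_1}\cdot\frac{w-w_1}{w_2-w},\qquad\ell=F(\sqrt{ab})=\frac{\alpha+w_2}{\alpha+w_1}\sqrt{\frac{w_1}{w_2}}.$$

Then $F(w)F(ab/w)=\ell^2$. Also $F$ is an increasing affine function of $(w_2-w)^{-1}$, so $\mu^{-1}T\preceq W$ implies $F(\mu^{-1}T)\preceq F(W)$. Thus the SPD matrices

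$$U=(X-s_1)(s_2-X)^{-1},\qquad V=(Y-s_1)(s_2-Y)^{-1}$$

satisfy $\ell^2V^{-1}\preceq U$. With $u'=(s_2-X)u$ and $v'=(s_2-Y)v$, Lemma 3.1 gives

$$\ell^2|\nu R_2|^2=\ell^2|v'^*u'|^2\le(v'^*Vv')(u'^*Uu')=E_YE_X\le|\nu|^2R^2.$$

Therefore

$$\ell\,\psi_2(z)\le1.\tag{3.7}$$

*Step 2: the end point $z_1$.* Let $s_0=g(\sqrt{ab})$. Then

$$1+s_0^2=d\,r_0(\mu)<d|\lambda|=1+s_*^2.$$

As $s_*<0$, this gives $s_*<s_0$. Hence $\psi_2(z_1)>(s_2-s_0)/(s_0-s_1)=1/\ell$.

*Step 3: the end point $z_0$.* From (3.6) and $w_1w_2=\alpha\beta/\mu$ we obtain

$$\psi_2(z_0)=\sqrt{\frac{|e_2|}{|e_1|}}\;\frac{\cos(\gamma+\phi_1)}{\cos(\gamma+\phi)}>0,\qquad\ell^2\,\frac{|e_2|}{|e_1|}=\frac{(1+\mu t_1)\cos\phi_1}{(1+\mu t_2)\cos\phi_2}.$$

Since $\phi\ge\phi_1$ and $\phi\ge\phi_2/2$,

$$\frac{\cos(\gamma+\phi_1)}{\cos(\gamma+\phi)}\ge\frac{\cos\phi_1}{\cos\phi}\ge\frac{\cos\phi_1}{\cos(\phi_2/2)}.$$

Consequently

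$$\ell^2\psi_2(z_0)^2\ge\frac{1+\mu t_1}{(1+t_1^2)^{3/2}}\cdot\frac{2(1+t_2^2)}{(1+\mu t_2)\big(1+\sqrt{1+t_2^2}\big)}.$$

The first factor is at least one, because $(1+t_1^2)^{3/2}\le1+2t_1^2\le1+t_1$. For the second we use $\sqrt{1+t_2^2}\le t_2+1/(2t_2)$. If $\mu=1$, its denominator is at most

$$t_2^2+2t_2+\frac32+\frac1{2t_2}<2(1+t_2^2),$$

since $t_2>2$. If $\mu>1$, then $1+\mu t_2\le2t_2-2$, and the denominator is at most $2t_2^2-1-1/t_2$. In both cases $\ell\,\psi_2(z_0)\ge1$.

By Steps 2 and 3 and Lemma 3.2(c), $\ell\,\psi_2>1$ on $\Gamma$. This contradicts (3.7). □

**Theorem 3.4** *Let $\kappa\ge121$, and let $\xi_*$ be the positive root of*

$$\xi^3=2\big(\kappa^{1/4}+\kappa^{-1/4}\big)^2(\xi+1).\tag{3.8}$$

*On the class $aP\preceq T\preceq W\preceq bP$, the worst-case spectral radius $\rho_1(\alpha,\beta)$ has exactly one minimizer among all $\alpha,\beta>0$, namely*

$$\alpha_*=\frac{\sqrt{ab}}2\Big(\xi_*-\sqrt{\xi_*^2-4}\Big),\qquad\beta_*=\frac{\sqrt{ab}}2\Big(\xi_*+\sqrt{\xi_*^2-4}\Big).$$

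*The minimum is*

$$\rho_*=\frac{\xi_*}{\xi_*+2}=1-\sqrt2\,\kappa^{-1/4}+O(\kappa^{-1/2}).$$

*Proof* Put

$$\xi=\frac{\alpha+\beta}{\sqrt{\alpha\beta}},\qquad\eta=\frac w{\sqrt{\alpha\beta}}+\frac{\sqrt{\alpha\beta}}w,\qquad\eta_*=\sqrt\kappa+\frac1{\sqrt\kappa}.$$

By (2.4), $r(w,w)^2=\Phi(\xi,\eta):=(\xi^2+\eta^2-4)/(\xi+\eta)^2$. The function $\Phi$ is symmetric, and

$$\frac{\partial\Phi}{\partial\eta}=\frac{2(\xi\eta+4-\xi^2)}{(\xi+\eta)^3},\qquad\Phi(\xi,\eta)-\Phi(\xi,2)=\frac{2(\eta-2)\big[2(\eta+2)(\xi+1)-\xi^3\big]}{(\xi+\eta)^2(\xi+2)^2}.\tag{3.9}$$

Hence (3.8) means that $\Phi(\xi_*,\eta_*)=\Phi(\xi_*,2)=\rho_*^2$.

Let $\xi_1=\sqrt\kappa/2+2/\sqrt\kappa$. Since $\xi_1>5.6$ and $\eta_*\le2\xi_1$, we have

$$\xi_1^3>4(\xi_1+1)^2\ge2(\eta_*+2)(\xi_1+1).$$

As $\xi^3/(\xi+1)$ is increasing, $5<\xi_*<\xi_1$. This implies $\beta_*<b/2$, and Theorem 3.3 gives $\rho_1(\alpha_*,\beta_*)=\rho_*$.

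Now take arbitrary $\alpha,\beta>0$. We test them on the scalar pairs $(w,w)$ with $a\le w\le b$.

*Case 1: $\xi\le\xi_*$.* At one of the points $w=a,b$ we have $\eta\ge\eta_*$, with strict inequality unless $\alpha\beta=ab$. Since $\xi_*<\xi_1<\eta_*-4/\eta_*$, the derivative in (3.9) and symmetry give

$$\Phi(\xi,\eta)\ge\Phi(\xi,\eta_*)\ge\Phi(\xi_*,\eta_*)=\rho_*^2.$$

Equality throughout forces $\{\alpha,\beta\}=\{\alpha_*,\beta_*\}$. For the reversed choice $(\beta_*,\alpha_*)$ we have $\tau>16$. The admissible pair $(2\sqrt{ab},\sqrt{ab}/2)$ then has spectral radius $r_0(1/4)=(1+4\tau)/(2+\sqrt\tau)^2>1$.

*Case 2: $\xi>\xi_*$ and $\sqrt{\alpha\beta}\in[a,b]$.* The point $w=\sqrt{\alpha\beta}$ gives $r=\xi/(\xi+2)>\rho_*$.

*Case 3: $\sqrt{\alpha\beta}\notin[a,b]$.* The values of $\eta$ at $a$ and $b$ differ by a factor of at least $\kappa/2$. One of them therefore differs from $\xi$ by a factor of at least $\sqrt{\kappa/2}$. For this value,

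$$1-\Phi(\xi,\eta)=\frac{2\xi\eta+4}{(\xi+\eta)^2}\le\frac{3\xi\eta}{(\xi+\eta)^2}\le\frac{3\sqrt2}{\sqrt\kappa}.$$

On the other hand, $\xi_*+4<\xi_1+4<0.9\sqrt\kappa$, so

$$1-\rho_*^2=\frac{4(\xi_*+1)}{(\xi_*+2)^2}\ge\frac4{\xi_*+4}>\frac{3\sqrt2}{\sqrt\kappa}.$$

Thus $\rho_1(\alpha,\beta)>\rho_*$ unless $(\alpha,\beta)=(\alpha_*,\beta_*)$. The expansion of $\rho_*$ follows from $\xi_*=\sqrt2\,\kappa^{1/4}+O(1)$. □

For $\alpha=\beta$, the largest value of the bound (1.2) on this class is attained by a scalar pair with $w=t\in\{a,b\}$. The best worst-case factor of PMHSS is therefore

$$\frac{\kappa+1}{(\sqrt\kappa+1)^2}=1-2\kappa^{-1/2}+O(\kappa^{-1}),\tag{3.10}$$

reached at $\alpha=\sqrt{ab}$. The improvement in Theorem 3.4 cannot be read from (1.2). At $(\alpha_*,\beta_*)$ that bound can be at least $r(a,b)\sim2\sqrt\kappa$, so it does not even show convergence.

Exchanging $(W,\alpha)$ with $(T,\beta)$ conjugates the spectrum of $H$. Theorem 3.4 thus also covers $aP\preceq W\preceq T\preceq bP$, with the two shifts exchanged.

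The last theorem shows how the gain fades when $T\preceq W$ is relaxed to $T\preceq\mu W$.

**Theorem 3.5** *Let $\kappa\ge121$, $1\le\mu\le3/2$ and $\delta=\mu-1+\kappa^{-1/4}$. On the class (3.5),*

$$\frac1{4\delta\sqrt\kappa}\le1-\inf_{\alpha,\beta>0}\rho_\mu(\alpha,\beta)\le\frac{12}{\delta\sqrt\kappa}.$$

*The shifts $\alpha=\delta\sqrt{\mu ab}$, $\beta=\sqrt{\mu ab}/\delta$ satisfy $1-\rho_\mu(\alpha,\beta)\ge1/(4\delta\sqrt\kappa)$.*

*Proof* Put $\varepsilon=\kappa^{-1/4}<1/3$. For the stated shifts, $\tau=\delta^2<1$ and $\chi:=\beta/b=\sqrt\mu\,\varepsilon^2/\delta$. The function $(2-\mu)\delta-\frac32(1+\mu)\varepsilon^2$ is concave in $\mu$ and positive at $\mu=1$ and $\mu=3/2$. Since $\sqrt\mu\le(1+\mu)/2$, it follows that $3\chi\le2-\mu\le1$. Moreover,

$$r_0(\mu)\le\frac{1+\delta+\delta^2}{(1+\delta)^2}\le1-\frac\delta4,\qquad r(b,\mu b)\le\frac{\sqrt{1+\chi^2}}{1+\chi/\mu}\le1-\frac{3\chi}8.$$

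Both $\delta$ and $\chi$ are at least $\varepsilon^2/\delta$. Theorem 3.3 now gives the last assertion, and with it the left inequality.

Conversely, let $\alpha,\beta$ be any shifts with $\Delta:=1-\rho_\mu(\alpha,\beta)>0$. Put $m=\min\{\alpha,\beta\}$, $M=\max\{\alpha,\beta\}$ and $w_0=\sqrt{ab}$. We use

$$r(w,t)\ge\frac{\max\{\alpha\beta,\ wt,\ \beta t,\ \alpha w\}}{(\alpha+w)(\beta+t)}.$$

The pairs $(a,\mu a)$ and $(b,\mu b)$ give $\Delta\le5a/(2m)$ and $\Delta\le2M/b$. Hence $m/w_0$ and $\mu w_0/M$ are both at most $\theta:=3/(\Delta\sqrt\kappa)$.

Next take the admissible pair $(w_0,\mu w_0)$ if $\alpha\le\beta$, and $(\mu w_0,w_0)$ otherwise. It gives

$$1-\Delta\ge\frac\mu{(1+m/w_0)(1+\mu w_0/M)}\ge\frac\mu{(1+\theta)^2}.$$

Thus $(1+\theta)^2\ge\mu+\Delta$. As $\mu+\Delta\le5/2$, we get $\theta\ge(\mu-1+\Delta)/3$, that is, $\Delta(\mu-1+\Delta)\le9\varepsilon^2$. Therefore $\Delta\le3\varepsilon$ and $\Delta\delta\le12\varepsilon^2$. □

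## 4 Numerical examples

The values in this section are evaluations of explicit formulas; no timing experiments are reported.

**Example 4.1** (Divergence although (1.3) holds) Take $\alpha=3$, $\beta=4$ and

$$W=I,\qquad T=\begin{pmatrix}49&0.7\\0.7&0.01\end{pmatrix},\qquad P=\begin{pmatrix}10&0\\0&10^{-4}\end{pmatrix}.$$

Here $p=0$ and $q^2=49.01$. Condition (1.3) holds, so every SPD matrix commuting with $T$ gives a convergent iteration. Condition (1.4) fails.

For the displayed $P$, put $B=(\alpha P+W)P^{-1}(\beta P+T)$. Then $I-H=(\beta-\mathrm i\alpha)B^{-1}A$. The eigenvalues of $H$ are $1-(4-3\mathrm i)\zeta$, where

$$\det(A-\zeta B)=13507.65108\,\zeta^2-(379.9312+197.2988\,\mathrm i)\,\zeta+1+49.01\,\mathrm i=0.$$

One eigenvalue is approximately $0.9662-0.2762\,\mathrm i$, of modulus $1.0049$.

**Example 4.2** (Ordered real and imaginary parts) Let $L$ be an SPD discrete diffusion operator. Take $P=I$, $W=L+D_1$ and $T=L+D_2$, with diagonal matrices $0\preceq D_2\preceq D_1$. In general $W$ and $T$ do not commute. Theorem 3.4 applies with $a=\lambda_{\min}(T)$ and $b=\lambda_{\max}(W)$ whenever $b/a\ge121$. Table 1 compares its guarantee with (3.10).

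**Table 1** Optimal worst-case factors $\rho$, and asymptotic steps per digit $-1/\log_{10}\rho$

| $\kappa$ | PMHSS: $\rho$ | Steps | APMHSS: $\rho_*$ | Steps |
|---|---|---|---|---|
| $10^3$ | 0.9406 | 38 | 0.8125 | 11 |
| $10^4$ | 0.9804 | 116 | 0.8807 | 18 |
| $10^6$ | 0.9980 | 1152 | 0.9577 | 53 |
| $10^8$ | 0.9998 | 11514 | 0.9861 | 165 |

The time-stepping problem in [13, Example 4.1] has the reverse ordering $W\preceq T$. With $P=I$ and mesh size $h$, its $\kappa$ is of order $h^{-1}$. Two shifts therefore give $1-\rho(H)\ge ch^{1/4}$ for small $h$, with a constant $c>0$, whereas (3.10) guarantees only order $h^{1/2}$.

## 5 Conclusions

With unequal shifts, the APMHSS iteration converges for every SPD preconditioning matrix exactly under conditions (1.3) and (1.4). For ordered real and imaginary parts with $\kappa\ge121$, the worst-case optimal shifts are given by a cubic equation, and the second shift reduces the asymptotic step count from order $\kappa^{1/2}$ to order $\kappa^{1/4}$. On the class (3.5) this order persists while $\mu-1=O(\kappa^{-1/4})$. For fixed $\mu\in(1,3/2]$ it returns to $\kappa^{1/2}$.

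These results concern spectral radii with exact inner solves. They do not bound transient growth, and they do not account for the cost of solving the two shifted systems iteratively. The exact optimum for $\kappa<121$ is also not determined here.
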